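\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\LOCC}{\mathbf{LOCC}}
\newcommand{\bP}{\boldsymbol{\Psi}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Locally restricted measurements on many copies:\\ generic data hiding survives collective attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aubrun and Lancien proved that two random states on $\C^d\otimes\C^d$ are hard to distinguish by local operations and classical communication (LOCC) from one copy, although PPT measurements achieve a constant bias. We let the parties hold any number of copies, process them jointly, and communicate for arbitrarily many rounds. For two independent uniformly distributed states and large $d$, we show that with high probability the error probability on $n$ copies is at least $\frac12\exp(-nd^{-c})$ for every $n$. Here $c>0$ is a small universal constant, which we do not optimize. We also show that such a state typically has two-way distillable entanglement and distillable key at most $d^{-c}$, while its entanglement cost and its regularized Rains bound are at least $c$. Entanglement is thus generically almost entirely irreversible, for a reason that the partial transpose does not detect. The main tool is an XOR lemma for the LOCC norm, valid for matrices satisfying a spectral pseudorandomness condition.
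\end{abstract}

\section{Introduction}

Does a secret stay hidden when it is handed out many times? A bit encoded in a pair of bipartite states is hidden if separated parties, restricted to LOCC, can hardly guess it \cite{DLT,MWW}. Aubrun and Lancien \cite{AL} showed that almost any encoding has this property in large dimension. For uniformly random states on $\C^d\otimes\C^d$, the best LOCC bias is of order $1/\sqrt d$, whereas measurements with positive partial transpose (PPT) reach a bias of order $1$. Their theorem concerns a single copy. The present paper treats an arbitrary number of copies.

\subsection{Generic data hiding with many copies}

Parties holding $n$ copies can entangle their $n$ local systems, and this can be much more efficient than measuring the copies one at a time \cite{LWZ}. The usual way to control such collective attacks is to relax LOCC to PPT, which behaves well under tensor products. This is how Bell-diagonal and Werner hiding states are analysed \cite{DLT,MW}; see \cite{CWY} for further many-copy results.

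For generic states that route is closed by the theorem of \cite{AL} itself, since a bounded number of copies suffices for a PPT measurement. The volumetric method of \cite{AL} does not extend either. The randomness of the states stays fixed, while the number of parameters in an attack grows exponentially with $n$.

We prove that generic data hiding nevertheless persists (Theorem \ref{th:copies}). A number of copies polynomial in $d$ is needed to obtain a constant bias, and the LOCC Chernoff exponent is polynomially small in $d$. No restriction is placed on the number of rounds or on the local operations.

\subsection{How much can be distilled from a generic state?}

Hayden, Leung and Winter \cite{HLW} showed that random mixed states, in suitable ranges of rank, have almost maximal entanglement of formation and little one-way distillable entanglement or key. With two-way communication one can use the mutual information as an upper bound, but for the uniform measure it does not tend to zero. Moreover, entanglement of formation is only an upper bound on entanglement cost. Strict inequality between cost and distillable entanglement is known for generic members of several families \cite{VWW,Rev}.

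We show that for a uniformly random state the \emph{ratio} of these two quantities is polynomially small in $d$ (Theorem \ref{th:distill}). The same holds with distillable key in place of distillable entanglement. Our upper bound lies below the regularized Rains bound \cite{Rains} and the regularized relative entropy of entanglement by a polynomial factor.

\subsection{Notation}

We write $\|\cdot\|_p$ for Schatten norms, $\Gamma$ for partial transposition, $[n]=\{1,\dots,n\}$, and $\pi=\Id/d^2$ for the maximally mixed state. A random state is \emph{uniform} if it follows the normalized Lebesgue measure on the set of states. Logarithms are natural. The letters $C,c$ stand for positive universal constants that may change from line to line. The dimension $d$ is always larger than a universal constant, and $o(1)$ refers to $d\to\infty$, uniformly in all other parameters. ``With high probability'' means with probability at least $1-\exp(-d^c)$. Standard tools are stated in the Appendix.

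\section{Distinguishing many copies: survey of the results}

\subsection{General setting}

We use the recursive description of LOCC in \cite[Section 2.3]{AL}. Up to refinement, a protocol is a finite tree. At each internal node, one party applies a POVM $(A_i)$ with Kraus operators $A_i^{1/2}$. The leaves give a POVM $(E_\ell)$. For any complex matrix $\Delta$ we set
\[ \|\Delta\|_\LOCC=\sup\sum_\ell|\Tr E_\ell\Delta|, \]
where the supremum runs over all protocols. This norm is at most $\|\Delta\|_1$. It is unchanged by local unitary conjugation, by tensoring with a product state, and by allowing limits of protocols. In a tensor product of bipartite systems, Alice holds all first factors and Bob all second factors. The least error probability in distinguishing two equiprobable states is $P_e(\rho,\sigma)=\frac12-\frac14\|\rho-\sigma\|_\LOCC$.

We denote by $E_D$, $K_D$ and $E_C$ the distillable entanglement, the distillable secret key and the entanglement cost, all with unrestricted two-way public communication. The regularized Rains bound is
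\[ E_{\mathrm{Rains}}^\infty(\rho)=\lim_{n\to\infty}\frac1n\min\big\{D(\rho^{\otimes n}\|\tau):\ \tau\ge0,\ \|\tau^\Gamma\|_1\le1\big\}. \]

\subsection{Main results}

\begin{theorem}\label{th:copies}
Let $\rho,\sigma$ be independent uniform states on $\C^d\otimes\C^d$, with $d$ large. With high probability, simultaneously for all $n\ge1$,
\[ P_e(\rho^{\otimes n},\sigma^{\otimes n})\ge\tfrac12\exp(-nd^{-c}). \]
In particular $\|\rho^{\otimes n}-\sigma^{\otimes n}\|_\LOCC\le 2nd^{-c}$.
\end{theorem}

\begin{theorem}\label{th:distill}
Let $\rho$ be a uniform state on $\C^d\otimes\C^d$, with $d$ large. With high probability,
\[ E_D(\rho)\le K_D(\rho)\le d^{-c}\qquad\text{and}\qquad E_C(\rho)\ge E^\infty_{\mathrm{Rains}}(\rho)\ge c. \]
\end{theorem}

The bounds on LOCC protocols in both theorems come from the following XOR lemma.

\begin{theorem}\label{th:xor}
For every large $d$ there is a norm $\tn{\cdot}$ on the complex matrices on $\C^d\otimes\C^d$ with the following properties.
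\begin{enumerate}
\item[(i)] For all $n$ and all $\Delta_1,\dots,\Delta_n$, we have $\|\Delta_1\otimes\cdots\otimes\Delta_n\|_\LOCC\le\prod_i\tn{\Delta_i}$.
\item[(ii)] If $\Delta$ is traceless and Hermitian and $U$ is a Haar unitary on $\C^d\otimes\C^d$, then with high probability $\tn{U\Delta U^\dagger}\le d^{2-c}\|\Delta\|_\infty$.
\end{enumerate}
\end{theorem}

The name is explained by an immediate consequence, which concerns the orthogonal hiding states of \cite[Theorem 5]{AL}.

\begin{corollary}
Let $d$ be large and even. Let $\rho,\sigma$ be the normalized projections onto a Haar-random subspace of dimension $d^2/2$ and onto its complement. With high probability, $\|(\rho-\sigma)^{\otimes n}\|_\LOCC\le d^{-cn}$ for all $n$. Thus the parity of $n$ independent uniform bits, each encoded in $\rho$ or $\sigma$, can be guessed only with bias $d^{-cn}$.
\end{corollary}

\subsection{About the proof}

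Randomness is used only in Section 3, where Theorem \ref{th:xor} is reduced to a deterministic statement. The idea behind that statement is that LOCC parties move one at a time. Each copy must therefore pass through a stage at which it has been measured in part, or by one party only. At this stage a pseudorandom matrix loses most of its signal. Section 4 measures the loss by a fidelity. Section 5 shows that the losses of different copies multiply, by a maximum principle in which the number of rounds plays no role. Theorems \ref{th:copies} and \ref{th:distill} are deduced in Section 6.

Several ideas are borrowed. Bounding alternating processes by separately concave functions goes back to Aumann and Hart \cite{AH}; another round-independent potential for LOCC appears in \cite{BR}. Setting aside blocks of copies on which the entropy has dropped is modelled on density restoration in lifting theorems \cite{GPW}. Our pseudorandomness condition is a form of the Cauchy--Schwarz certificate for $3$-tensors \cite{HSS}, which we use with coefficients in Pisier's space $OH$ \cite{Pisier}.

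\section{A pseudorandomness condition}

\subsection{Admissible matrices}

Fix a basis $W_0=\Id,W_1,\dots,W_{d^2-1}$ of Hermitian $d\times d$ matrices with $\Tr W_uW_v=d\,\delta_{uv}$. To a matrix $G$ on $\C^d\otimes\C^d$ we attach the form
\[ (p_1,p_2,p_3,p_4)\longmapsto d^{-2}\Tr\big[(p_3\otimes p_4)\,G\,(p_1\otimes p_2)\,G^\dagger\big]. \]
For $1\le k\le4$, let $Z^{(k)}_{uvw}$ be its value with $\Id$ in position $k$ and $W_u,W_v,W_w$ in the other three positions.

\begin{definition}
The matrix $G$ is \emph{admissible} if $\|G\|_\infty\le1$ and, for each $k$, there are scalars $z,y$ with $|z|\le1$ and a $d^4\times d^4$ matrix $Y$ such that $Z'_{uvw}=Z^{(k)}_{uvw}-z\mathbf 1_{u=v=w=0}$ satisfies
\begin{equation}\label{eq:adm}
\sum_wZ'_{uvw}\overline{Z'_{u'v'w}}=y\,\delta_{uu'}\delta_{vv'}+Y_{(u,u'),(v,v')},\qquad |y|+\|Y\|_\infty\le d^{-0.99}.
\end{equation}
\end{definition}

\begin{theorem}\label{th:det}
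There is a universal $\beta>0$ such that, for large $d$, all $n$ and all admissible $G_1,\dots,G_n$,
\[ \|G_1\otimes\cdots\otimes G_n\|_\LOCC\le d^{(2-\beta)n}. \]
\end{theorem}

\begin{proposition}\label{prop:gauss}
Let $g$ be a $d^2\times d^2$ matrix of independent standard complex Gaussians. Then $g/(3d)$ is admissible with probability $1-o(1)$.
\end{proposition}

\begin{proof}
We have $\|g\|_\infty\le3d$ with probability $1-o(1)$. View $g$ as an array with four indices in $[d]$. By symmetry it is enough to treat one value of $k$. Condition \eqref{eq:adm} is invariant under unitary changes of the basis $(W_u)$, so we may use the matrix units multiplied by $\sqrt d$. Taking $z=1/9$ removes the expectation of $Z^{(k)}$, and leaves the Wick-ordered array
\[ Z'_{(aa'),(cc'),(ee')}=\tfrac19d^{-5/2}\sum_b{:}g_{aceb}\,\bar g_{a'c'e'b}{:}\,. \]
Up to a factor $1/81$, the left side of \eqref{eq:adm} is the matrix
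\[ d^{-5}\sum_{e,e',b,\tilde b}{:}g_{aceb}\,\bar g_{a'c'e'b}{:}\ \,{:}\bar g_{\tilde a\tilde ce\tilde b}\,g_{\tilde a'\tilde c'e'\tilde b}{:} \]
with rows $(a,a',\tilde a,\tilde a')$ and columns $(c,c',\tilde c,\tilde c')$. By Wick's formula it is a sum of four terms. The first Gaussian may be contracted with the third, and the second with the fourth.

The doubly contracted term equals $d^{-2}\delta_{a\tilde a}\delta_{a'\tilde a'}\delta_{c\tilde c}\delta_{c'\tilde c'}$. This gives $y$. We estimate the other terms by \eqref{eq:chaos}. In a flattening, each Gaussian is assigned to the rows or to the columns. The squared norm of the flattening is $d^N$, where $N$ counts the indices that occur on one side only. Each Gaussian contributes exactly one such index among its $a$ and its $c$, and each summation index contributes at most one.

For the uncontracted term $N\le8$, so its expected norm is at most $Cd^{-5}d^4\log^2d$. A singly contracted term is $d^{-4}$ times the tensor product of the matrix $(\delta_{a\tilde a}\delta_{c\tilde c})$, of norm $d$, with a chaos of order two having $N\le4$. Its expected norm is at most $Cd^{-1}\log d$. Hence $\E\|Y\|_\infty\le Cd^{-1}\log^2d$, and Markov's inequality concludes.
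\end{proof}

\subsection{Proof of Theorem \ref{th:xor} from Theorem \ref{th:det}}

The admissible matrices form a bounded set of positive measure, stable under multiplication by phases. Its closed convex hull is therefore the unit ball of a norm $\|\cdot\|_K$. Put $\tn{\cdot}=d^{2-\beta}\|\cdot\|_K$. Property (i) follows from Theorem \ref{th:det} by multilinearity.

By Proposition \ref{prop:gauss}, the median of $\|g\|_K$ is at most $3d$, so $\E\|g\|_K\le Cd$. By Jensen's inequality the same bound holds for every orthogonal projection of $g$. Projecting on a line gives $\|\cdot\|_K\le Cd\|\cdot\|_2$. Projecting on the traceless Hermitian matrices gives a unitarily invariant matrix $g_0$ with $\E\|g_0\|_K\le Cd$. By the semicircle law, $\|g_0\|_1\ge cd^3$ with probability at least $1/2$.

We now use \cite[Lemma 6]{AL}: a permutation-invariant norm $\nu$ on the vectors of $\mathbf R^N$ with zero sum satisfies $\nu(x)\le2N\|x\|_\infty\nu(x')/\|x'\|_1$ for $x'\ne0$. Apply it with $N=d^2$ and $\nu(x)=\E\|U\operatorname{diag}(x)U^\dagger\|_K$ to the spectra of $\Delta$ and $g_0$. This yields $\E\|U\Delta U^\dagger\|_K\le C\|\Delta\|_\infty$. The function $U\mapsto\|U\Delta U^\dagger\|_K$ is $Cd\|\Delta\|_\infty$-Lipschitz. By concentration on the unitary group, it is at most $d^{\beta/2}\|\Delta\|_\infty$ with high probability. This is (ii). \qed

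\section{Loss of signal on a block of copies}

\subsection{A fidelity attached to four factors}

In Sections 4 and 5 we fix admissible matrices $G_1,\dots,G_n$, and we set
\[ \xi=1/100,\qquad h=(1-\xi)/2. \]
For $J\subset[n]$ let $H_J=(\C^d)^{\otimes J}$, and let $G_J=\bigotimes_{i\in J}G_i$ act on $H_J\otimes H_J$. Operators on $H_J$ act on $H=H_{[n]}$ in the usual way.

A \emph{factor} is an operator $\Psi$ on $H$. Its \emph{mass} is $m=\|\Psi\|_2^2$. Its \emph{marginal} $\alpha_J$ is the partial trace of $\Psi\Psi^\dagger$ onto $H_J$; in particular $\alpha_\emptyset=m$. For a quadruple $\bP=(\Psi_1,\dots,\Psi_4)$ of factors, with masses $m_j$ and marginals $\alpha_{j,J}$, put
\begin{align*}
V(\bP)&=\big\|(\Psi_3\otimes\Psi_4)^\dagger\,G_{[n]}\,(\Psi_1\otimes\Psi_2)\big\|_\LOCC,\\
F^0_J(\bP)&=\Tr\big[(\alpha_{3,J}\otimes\alpha_{4,J})^{1/2}\,G_J\,(\alpha_{1,J}\otimes\alpha_{2,J})^{1/2}\,G_J^\dagger\big],\\
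F_J(\bP)&=F^0_J(\bP)+d^{-|J|}(m_1m_2m_3m_4)^{1/2}.
\end{align*}
The last term only serves to keep $F_J$ positive. The function $V$ is a seminorm in each factor. An outcome $A\ge0$ obtained by Alice replaces $\bP$ with $\bP^A=(\Psi_1A^{1/2},\Psi_2,\Psi_3A^{1/2},\Psi_4)$. An outcome obtained by Bob acts likewise on factors $2$ and $4$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $F_J$ is nondecreasing in each $\alpha_{j,J}$, and $F_L\le F_J$ whenever $J\subset L$.
\item[(b)] The maps $A\mapsto V(\bP^A)$ and $A\mapsto F_J(\bP^A)$ are concave and $1$-homogeneous on the positive cone. The same holds for Bob.
\item[(c)] $V\le F_{[n]}^\xi\,(m_1m_2m_3m_4)^h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The square root is operator monotone, which gives the first claim. Next, $F^0_L$ is a convex function of the contraction $G_{L\setminus J}$, so we may take this contraction to be unitary and absorb it into $\alpha_{1,L}\otimes\alpha_{2,L}$. Conjugate both positive operators by a common Haar unitary on the copies in $L\setminus J$. This does not change $F_L^0$, and Lieb's concavity theorem gives $F^0_L\le F^0_J$.

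(b) For $F_J$ this is again Lieb's theorem. For $V$, let $A=A_1+A_2$ be invertible. Starting from $\bP^A$, Alice may apply the POVM $(A^{-1/2}A_iA^{-1/2})_{i=1,2}$. She obtains $\bP^{A_i}$ up to a local unitary, so $V(\bP^A)\ge V(\bP^{A_1})+V(\bP^{A_2})$. Singular $A$ are handled by continuity.

(c) Bounding the LOCC norm by the trace norm and using H\"older's inequality gives $V\le(F^0_{[n]})^{1/2}\prod m_j^{1/4}$. Moreover $F^0_{[n]}\le F^0_\emptyset=\prod m_j^{1/2}$.
\end{proof}

\subsection{The effect of admissibility}

Let $I\subset L$, $\theta>0$ and $A\ge1$. A factor is \emph{$(\theta,A)$-spread on $(I,L)$} if, for some $\ell>0$, the nonzero eigenvalues of $\alpha_L$ are at least $\ell$ and
\[ \|\alpha_{L\setminus T}\|_\infty\le A\,\ell\,d^{(1-\theta)|T|}\qquad\text{for all }T\subset L\setminus I. \]
This property is preserved when $I$ is enlarged. Informally, every block $T$ of copies has lost at least a proportion $\theta$ of its entropy, conditionally on $L\setminus T$.

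\begin{lemma}\label{lem:block}
Let $B=L\setminus I$. Suppose that $\alpha_{k,L}\le\lambda d^{-|B|}\alpha_{k,I}\otimes\Id$ for some $k$ and some $\lambda\ge1$. Suppose that $\Psi_j$ is $(\theta_j,A_j)$-spread on $(I,L)$ for all $j$ in a set $\mathcal J\not\ni k$. Then
\[ F_L\le\Big(\lambda\prod_{j\in\mathcal J}A_j\Big)^{1/2}\Big(d^{-\frac12\sum_{j\in\mathcal J}\theta_j}+d^{-0.495}\Big)^{|B|}F_I. \]
\end{lemma}

\begin{proof}
The prefactor is at least $d^{-|B|}$, so it suffices to treat $F^0$. We use the norm $\|(a_u)\|_o=\|\sum a_u\otimes\bar a_u\|_\infty^{1/2}$ on families of matrices (see the Appendix).

\emph{Step 1: a tensor estimate.} For $M\subset B$, let $Z'^M$ be the tensor product over $i\in M$ of the arrays $Z'$ attached to $G_i$ and $k$. We claim that for all families $a,b,c$,
\begin{equation}\label{eq:tensor}
\Big\|\sum Z'^M_{uvw}\,a_u\otimes b_v\otimes c_w\Big\|_\infty\le d^{-0.495|M|}\,\|a\|_o\|b\|_o\|c\|_o.
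\end{equation}
Apply \eqref{eq:cs} to the sum over $w$. By \eqref{eq:adm}, the square of the left side is at most
\[ \|c\|_o^2\,\Big\|\sum\Big(\bigotimes_{i\in M}(y_i\,\delta\otimes\delta+Y_i)\Big)_{(u,u'),(v,v')}(a_u\otimes\bar a_{u'})\otimes(b_v\otimes\bar b_{v'})\Big\|_\infty. \]
Expand according to the set $M_0$ of copies on which $y_i\,\delta\otimes\delta$ is chosen. Write $u=(s,t)$ with $s$ indexed by $M_0$, and put $\hat a_{tt'}=\sum_sa_{st}\otimes\bar a_{st'}$. Define $\hat b$ in the same way. The term indexed by $M_0$ has norm at most $\prod_{M_0}|y_i|\prod_{M\setminus M_0}\|Y_i\|_\infty\,\|\hat a\|_o\|\hat b\|_o$. Finally,
\[ \|\hat a\|_o^2=\Big\|\sum_{s,s',t,t'}(a_{st}\otimes a_{s't'})\otimes(\bar a_{st'}\otimes\bar a_{s't})\Big\|_\infty\le\|a\|_o^4 \]
by \eqref{eq:cs}. Summing over $M_0$ proves \eqref{eq:tensor}.

\emph{Step 2: the coefficients of one factor.} Fix $j\ne k$ and put $p=\alpha_{j,L}^{1/2}$ and $\gamma=\alpha_{j,I}$. Expand $p$ in the product basis $(W_u)$ over $B$:
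\[ p=d^{-|B|/2}\sum_ux_u\otimes W_u,\qquad x_u=\gamma^{1/4}a_{j,u}\gamma^{1/4}, \]
where the $a_{j,u}$ are Hermitian and act on the support of $\gamma$. For $T\subset B$, let $a_j^T$ be the subfamily with $u_i=0$ for all $i\in T$. The corresponding $x_u$ satisfy
\[ \sum x_u^2=d^{-|T|}\Tr_{B\setminus T}\big[(\Tr_Tp)^2\big]\le c_{j,T}\,\gamma. \]
Here we may always take $c_{j,T}=1$, by Kadison's inequality. If $j\in\mathcal J$, then $0\le\Tr_Tp\le\ell^{-1/2}\alpha_{j,L\setminus T}$, so $(\Tr_Tp)^2\le\ell^{-1}\|\alpha_{j,L\setminus T}\|_\infty\alpha_{j,L\setminus T}$. In that case we take $c_{j,T}=A_jd^{-\theta_j|T|}$.

The positive map $X\mapsto\sum a_{j,u}Xa_{j,u}$, summed over the subfamily, sends $\gamma^{1/2}$ below $c_{j,T}\gamma^{1/2}$. Its spectral radius is therefore at most $c_{j,T}$. It is self-adjoint for the Hilbert--Schmidt product, so $\|a_j^T\|_o^2\le c_{j,T}$.

\emph{Step 3.} In $F_L^0$, bound $\alpha_{k,L}^{1/2}$ by $\lambda^{1/2}d^{-|B|/2}\alpha_{k,I}^{1/2}\otimes\Id$, and insert the expansions of the other three factors. Regard
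\[ \Omega=(\alpha_{3,I}\otimes\alpha_{4,I})^{1/4}\,G_I\,(\alpha_{1,I}\otimes\alpha_{2,I})^{1/4} \]
as a vector in $H_I^{\otimes4}$, of squared norm $F_I^0$. We get $F^0_L\le\lambda^{1/2}\langle\Omega|\mathcal Z|\Omega\rangle$. Here $\mathcal Z$ is the contraction of the array $\bigotimes_{i\in B}Z_i^{(k)}$ with the three families $a_j$, each acting on its own leg. The families with $j\le2$ appear conjugated, which does not affect $\|\cdot\|_o$. Expand according to the set $T$ of copies on which the term $z\mathbf 1_{u=v=w=0}$ is chosen. By Steps 1 and 2,
\[ \|\mathcal Z\|_\infty\le\sum_{T\subset B}d^{-0.495|B\setminus T|}\prod_{j\ne k}c_{j,T}^{1/2}, \]
which is the announced bound.
\end{proof}

\subsection{Splitting a factor}

For $I\subset L$, an \emph{$(I,L)$-part} of $\Psi$ is a factor $K\Psi$, where $K$ is a contraction on $H_L$, whose marginal on $I$ is at most $\alpha_I$. An example is $f(\alpha_M)\Psi$ with $|f|\le1$ and $I\subset M\subset L$. A part of a part is a part. Taking a part does not increase $F_I$. A contraction on $H_L$ increases neither the rank nor any Schatten norm of the marginal on a set containing $L$.

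The next lemma controls many overlapping marginals at once. Simultaneous smoothing is impossible in general \cite{Collins}. It succeeds here because the thresholds are geometric in $|T|$. The proof combines a truncation in the spirit of \cite{HM} with the iteration of Khintchine inequalities in \cite{HP}.

\begin{lemma}\label{lem:split}
Let $B=L\setminus I\ne\emptyset$, $0<\theta<1$ and $Q\ge2$. Let $\Psi$ have mass at most $1$, with $\rk\alpha_L\le D$. Then $\Psi$ is a sum of at most $C^{|B|}\log Q$ $(I,L)$-parts, each of one of the following types:
\begin{enumerate}
\item[(a)] its mass is at most $1/Q$;
\item[(b)] it is $(\theta,C^{|B|}Q^2)$-spread on $(I,L)$;
\item[(c)] for some $T\subset B$, the nonzero eigenvalues of its marginal on $L\setminus T$ exceed $Qd^{(1-\theta)|T|}/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat factors as vectors in $H\otimes H$. If a vector $x$ has reduced operator $x_{\mathcal H}$ on a tensor factor $\mathcal H$, with eigenvalues $s_i$, put $e_t(x;\mathcal H)=\sum_i\min(s_i,s_i^2/t)$. Weyl's inequality $\sigma_{2i-1}(x'+x'')\le\sigma_i(x')+\sigma_i(x'')$ for singular values gives
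\begin{equation}\label{eq:weyl}
e_t(x'+x'';\mathcal H)\le32\big(t^{-1}\Tr(x'_{\mathcal H})^2+\|x''\|^2\big).
\end{equation}

\emph{Step 1: a Gaussian embedding.} Let $N=\lceil d^{1-\theta}\rceil$. Let $g$ be an $N\times d$ matrix of independent complex Gaussians of variance $1/N$, so that $\E g^\dagger g=\Id$. For $x\in\mathcal H\otimes\C^d\otimes\mathcal E$ we claim that
\begin{equation}\label{eq:onestep}
\E\,e_t(gx;\mathcal H\otimes\C^N)\le32\big(e_t(x;\mathcal H\otimes\C^d)+e_{Nt}(x;\mathcal H)\big).
\end{equation}
Let $x'$ be obtained from $x$ by applying the spectral projections $\mathbf 1(x_{\mathcal E}\le t)$ and $\mathbf 1(x_{\mathcal H}\le Nt)$, which commute. Then $\|x-x'\|^2$ is at most the sum of the eigenvalues of $x_{\mathcal H\otimes\C^d}$ above $t$ and of those of $x_{\mathcal H}$ above $Nt$. Wick's formula gives
\[ \E\Tr\big((gx')_{\mathcal H\otimes\C^N}\big)^2=\Tr(x'_{\mathcal H\otimes\C^d})^2+N^{-1}\Tr(x'_{\mathcal H})^2. \]
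Each trace on the right is at most the sum of the squares of the retained eigenvalues of the corresponding reduced operator of $x$. So \eqref{eq:onestep} follows from \eqref{eq:weyl}.

Take independent copies $g_i$ for $i\in B$, and write $g_T=\bigotimes_{i\in T}g_i$ and $\mathcal H=H_I\otimes(\C^N)^{\otimes B}$. Iterating \eqref{eq:onestep} yields
\begin{equation}\label{eq:iter}
\E\,e_t(g_B\Psi;\mathcal H)\le32^{|B|}\sum_{T\subset B}e_{tN^{|T|}}(\Psi;H_{L\setminus T}).
\end{equation}

\emph{Step 2: removing a part.} Put $t=Q/D$ and $\epsilon=64^{-|B|}/4$. Suppose first that, for some $T$, the eigenvalues of $\alpha_{L\setminus T}$ above $tN^{|T|}$ sum to more than $\epsilon m$. We remove the corresponding spectral part, which has type (c).

Otherwise \eqref{eq:iter}, used at level $t/\epsilon$, gives $\E\,e_{t/\epsilon}(g_B\Psi;\mathcal H)\le m/2$. Let $P$ be the spectral projection of $(g_B\Psi)_{\mathcal H}$ on $[0,t/\epsilon]$, and put $K=\E\,g_B^\dagger Pg_B$. Then $0\le K\le\Id$ and
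\[ \|(\Id-K)\Psi\|_2^2\le\E\|(\Id-P)g_B\Psi\|^2\le m/2. \]
The map $x(\cdot)\mapsto\E\,g_B^\dagger x$ is the adjoint of an isometry, and it acts trivially on $H_I$. Since $P$ commutes with $(g_B\Psi)_{\mathcal H}$, both $K\Psi$ and $(\Id-K)\Psi$ are $(I,L)$-parts.

Now fix $T$. Take unit vectors $u$ in $H_{L\setminus T}$ and $v$ in the complementary tensor factor. Then
\[ \langle u\otimes v,K\Psi\rangle=\E\langle g_{B\setminus T}u\otimes g_Tv,\,Pg_B\Psi\rangle. \]
View both vectors on the right as matrices with rows in $\mathcal H$. The first has rank at most $N^{|T|}$ and expected Hilbert--Schmidt norm at most $1$. The second has operator norm at most $\sqrt{t/\epsilon}$. So the marginal of $K\Psi$ on $L\setminus T$ has norm at most $tN^{|T|}/\epsilon$. Split $K\Psi$ according to whether the eigenvalues of its marginal on $L$ are below or above $1/(QD)$. The two parts have types (a) and (b), and we remove them.

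In both cases the remainder has mass at most $(1-\epsilon)m$. After $\lceil\epsilon^{-1}\log Q\rceil$ repetitions it has type (a).
\end{proof}

\subsection{One incompletely measured factor is enough}

Set $\theta_0=1/100$. The point of the next lemma is that nothing is assumed about how the entropy of factors $2,3,4$ is distributed among the copies.

\begin{lemma}\label{lem:descent}
There is a universal $c_0\in(0,10^{-4}]$ with the following property. Let $J\subset L$, and let $\bP$ have masses at most $1$. Assume that:
\begin{enumerate}
\item[(i)] $\Psi_1$ is $(\theta_0,A)$-spread on $(J,L)$;
\item[(ii)] $\rk\alpha_{j,L}\le D_j$ and $\|\alpha_{j,L}\|_\infty\le2/D_j$ for $j=2,3,4$;
\item[(iii)] for some $\mathcal U>0$, we have $V(\bP')\le\mathcal U\,(F_L(\bP')\,m'_2m'_3m'_4)^\xi$ whenever $\bP'$ is obtained by applying contractions on $H_L$ to $\Psi_2,\Psi_3,\Psi_4$.
\end{enumerate}
Let $\emptyset\ne B\subset L\setminus J$. Call an index $k\in\{2,3,4\}$ \emph{$\theta$-small on $B$} if the nonzero eigenvalues of $\alpha_{k,L\setminus B}$ are at least $d^{(1-\theta)|B|}/D_k$. If some $k$ is $0.97$-small on $B$, then
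\[ V(\bP)\le\mathcal U\,\big(A\,F_{L\setminus B}(\bP)\big)^\xi\,d^{-c_0|B|}. \]
\end{lemma}

\begin{proof}
We prove the statement with $0.97$ replaced by $\theta=0.97\cdot0.6^q$, and with a constant $c(\theta)>0$. We start from the first $q$ for which $\theta\le\theta_0/2$, and decrease $q$ to $0$. This takes a fixed finite number of steps. Note that (i)--(iii) pass to every $\bP'$ as in (iii).

Put $I=L\setminus B$. If $k$ is $\theta$-small on $B$, then (ii) gives
\[ \alpha_{k,L}\le2d^{\theta|B|}\,d^{-|B|}\alpha_{k,I}\otimes\Id. \]
When $\theta\le\theta_0/2$, Lemma \ref{lem:block} with $\mathcal J=\{1\}$ gives $F_L\le Ad^{-\theta_0|B|/5}F_I$, and (iii) concludes.

For the inductive step let $\theta'=0.6\,\theta$, $\epsilon=\theta/1000$ and $Q=d^{\epsilon|B|}$. Apply Lemma \ref{lem:split}, with parameters $\theta'$, $Q$ and $D_j$, to the two factors with $j\in\{2,3,4\}\setminus\{k\}$. This produces $d^{o(1)|B|}$ quadruples $\bP'$, all with $F_I(\bP')\le F_I(\bP)$. It suffices to bound each $V(\bP')$ by $\mathcal U(AF_I(\bP))^\xi d^{-c|B|}$.

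If one of the two parts has type (a), then (iii) gives a gain $Q^{-\xi}$.

Suppose that one of them is nonzero and has type (c), with index $j$ and set $T$. By (ii), its marginal on $L\setminus T$ has norm at most $2d^{|T|}/D_j$. This forces $|T|\ge\epsilon|B|/2$. Since $j$ is $\theta'$-small on $T$ and $F_{L\setminus T}\le F_I$, the inductive hypothesis gives a gain $d^{-c(\theta')\epsilon|B|/2}$.

If both parts have type (b), Lemma \ref{lem:block} gives
\[ F_L(\bP')\le d^{(\theta/2+2\epsilon-\min(0.6\theta,\,0.495)+o(1))|B|}F_I(\bP). \]
The exponent is negative for $0<\theta\le0.97$, and (iii) concludes.
\end{proof}

\section{Proof of Theorem \ref{th:det}}

\subsection{The potential}

With $c_0$ from Lemma \ref{lem:descent}, set
\[ a=0.45,\quad \eta=0.05,\quad \varepsilon=c_0/60,\quad \kappa=\xi\varepsilon/3,\quad \beta=\kappa/2000. \]
Fix a universal constant $X_0\ge1$ such that
\begin{equation}\label{eq:X0}
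X_0^{-1}\le10^{-3}\qquad\text{and}\qquad 2X_0^{a-1}/(1-2^{-a\kappa})\le10^{-3}.
\end{equation}
For a nonzero factor $\Psi$ and $J\subset[n]$, define
\begin{gather*}
R_J=\big(\Tr\alpha_J^{1/2}\big)^2,\qquad r_J=R_J/m,\qquad N_J=\max_{S\subset[n]\setminus J}d^{\kappa(1-\eta)|S|}\Tr\alpha_{J\cup S}^{1+\kappa},\\
X_J=N_J\,r_J^\kappa/m^{1+\kappa},\qquad \varphi_J=m^h\,r_J^\kappa\,\max(X_J,X_0)^a.
\end{gather*}
The effective rank $r_J$ lies between $1$ and $\rk\alpha_J$. H\"older's inequality, applied to the term $S=\emptyset$, gives $X_J\ge1$. The quantity $X_J$ is large when $\alpha_J$ is far from flat, or when some block outside $J$ has lost too much entropy. We may also write
\begin{equation}\label{eq:phi}
\varphi_J=\max\Big(X_0^a\,m^{h-\kappa}R_J^\kappa,\ \ m^{h-a-(1+2a)\kappa}R_J^{(1+a)\kappa}N_J^a\Big),
\end{equation}
where both exponents of $m$ exceed $0.04$. The potential is
\[ \Phi_J(\bP)=d^{-2\beta(n-|J|)}\,F_J(\bP)^\xi\prod_{j=1}^4\varphi_J(\Psi_j). \]
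Like $V$, it is continuous and homogeneous of degree $1$ in each factor. It is positive when all factors are nonzero, and we set it to zero otherwise. Hence
\[ \Lambda=\max_{J}\ \max_{\bP}\ V(\bP)/\Phi_J(\bP) \]
is attained. We shall prove that $\Lambda\le1$. Taking $J=\emptyset$ and all $\Psi_j=d^{-n/2}\Id$ then gives
\[ d^{-2n}\|G_{[n]}\|_\LOCC\le2X_0^2d^{-2\beta n}\le d^{-\beta n}, \]
which is Theorem \ref{th:det}.

\begin{lemma}\label{lem:weights}
Let $\Psi$ have mass $1$. Let $S\cap J=\emptyset$, $J\subset L\subset J\cup S$ and $s=|L\setminus J|$. Let $\Psi'=K\Psi$, where $K$ is a contraction on $H_{J\cup S}$, and suppose that $\rk\alpha'_L\le D$. Then
\begin{align}
N_L(\Psi')&\le d^{\kappa(\eta|S|-s)}N_J(\Psi),\label{eq:N}\\
\varphi_L(\Psi')&\le X_0^a\,(m')^{2\xi}\,\big(D/r_J(\Psi)\big)^{(1+a)\kappa}\,d^{a\kappa(\eta|S|-s)}\,\varphi_J(\Psi),\label{eq:part}\\
r_L(\Psi)&\le d^sr_J(\Psi),\qquad \varphi_L(\Psi)\le X_0^ad^{(1+a)\kappa s}\varphi_J(\Psi).\label{eq:whole}
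\end{align}
\end{lemma}

\begin{proof}
Average a positive operator $A$ over the unitaries acting on a set $T$ of copies. Convexity and concavity give
\[ \Tr(\Tr_TA)^{1+\kappa}\le d^{\kappa|T|}\Tr A^{1+\kappa},\qquad \Tr A^{1/2}\le d^{|T|/2}\Tr(\Tr_TA)^{1/2}. \]
For $S'$ disjoint from $L$, the first inequality gives
\[ \Tr(\alpha'_{L\cup S'})^{1+\kappa}\le d^{\kappa(|S\cup S'|-|S'|-s)}\Tr\alpha_{J\cup S\cup S'}^{1+\kappa}. \]
This implies \eqref{eq:N}. Since $X_J\ge1$, the quantity $\varphi_J$ always lies between $m^{h-a(1+\kappa)}r_J^{(1+a)\kappa}N_J^a$ and $X_0^a$ times this number. As $h-a(1+\kappa)\ge2\xi$, we get \eqref{eq:part}. For \eqref{eq:whole}, use the second inequality above, and \eqref{eq:N} with $S=L\setminus J$ and $K=\Id$.
\end{proof}

\subsection{The main estimate}

\begin{proposition}\label{prop:key}
Let $\bP$ have unit masses, with $X_J(\Psi_1)\ge X_0$. Let $S$ attain the maximum defining $N_J(\Psi_1)$, and put
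\[ \Xi_S=\alpha_{1,J\cup S}^\kappa\Psi_1\big/\Tr\alpha_{1,J\cup S}^{1+\kappa}. \]
Then $V(\Xi_S,\Psi_2,\Psi_3,\Psi_4)\le\Lambda\Phi_J(\bP)/100$. The same holds with any other factor in the role of $\Psi_1$.
\end{proposition}

\begin{proof}
Lemmas \ref{lem:basic}(a), \ref{lem:block} and \ref{lem:descent} hold for every ordering of the factors, so we treat only the first one. Write $r_j=r_J(\Psi_j)$ and $D^{(i)}=2^{-i}r_1d^{|S|}$. By the choice of $S$,
\[ \Xi_S=X_J(\Psi_1)^{-1}\,d^{-\kappa\eta|S|}\,\big(D^{(0)}\alpha_{1,J\cup S}\big)^\kappa\Psi_1. \]
Cutting the spectrum of $\alpha_{1,J\cup S}$ at the points $1/D^{(i)}$, $i\ge0$, we obtain
\begin{equation}\label{eq:Xi}
\Xi_S=X_J(\Psi_1)^{-1}\,d^{-\kappa\eta|S|}\Big(\Psi^-+\sum_{i\ge0}2^{\kappa(i+1)}\Psi^{(i)}\Big).
\end{equation}
All the terms $\Psi^-,\Psi^{(i)}$ are $(J,J\cup S)$-parts of $\Psi_1$. The marginal of $\Psi^{(i)}$ on $J\cup S$ has rank at most $D^{(i)}$ and norm at most $2/D^{(i)}$.

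By \eqref{eq:phi} and \eqref{eq:N}, replacing $\Psi_1$ with $\Psi^-$ multiplies $\Phi_J$ by at most $d^{a\kappa\eta|S|}$. So $\Psi^-$ contributes at most $X_0^{-1}\Lambda\Phi_J(\bP)$ to $V(\Xi_S,\Psi_2,\Psi_3,\Psi_4)$. If $S=\emptyset$, then \eqref{eq:part} with $L=J$ gives $\varphi_J(\Psi^{(i)})\le X_0^a2^{-(1+a)\kappa i}\varphi_J(\Psi_1)$, and \eqref{eq:X0} finishes the proof. From now on $S\ne\emptyset$ and $Q=d^{\varepsilon|S|}$.

\emph{Step 1: splitting the first factor.} Fix $i\ge0$. We split $\Psi^{(i)}$ recursively. A part of generation $q$ comes with a set $L$, where $J\subset L\subset J\cup S$, and its marginal on $L$ has rank at most
\[ D=D^{(i)}\,Q^{-q}\,d^{-(1-\theta_0)|(J\cup S)\setminus L|}. \]
We start with $\Psi^{(i)}$, $q=0$ and $L=J\cup S$. A part with $L=J$ is final. To any other part we apply Lemma \ref{lem:split} on $(J,L)$, with parameters $\theta_0$, $Q$ and $D$. The resulting parts of types (a) and (b) are final. A nonzero part of type (c) passes to generation $q+1$, with the set $L\setminus T$.

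For $q\ge1$, the marginal on $L$ of a part of generation $q$ has an eigenvalue above $1/D$. Its norm is at most $2d^{|(J\cup S)\setminus L|}/D^{(i)}$. Hence $Q^q\le2d^{\theta_0|S|}$, and $q\le1/\varepsilon$. So there are $d^{o(1)|S|}$ final parts.

Let $\Psi'_1$ be one of them, with mass $m'$, set $L$ and $s=|L\setminus J|$. Its marginal on $L$ has rank at most $2^{-i}r_1d^{s+\theta_0|S|}$. Moreover $s=0$, or $m'\le1/Q$, or $\Psi_1'$ is $(\theta_0,Q^3)$-spread on $(J,L)$. Put
\[ \Theta=\Lambda\,d^{-2\beta(n-|L|)}\,F_J(\bP)^\xi\,\varphi_L(\Psi'_1)\prod_{j=2}^4\varphi_J(\Psi_j). \]
We have $(1+a)\theta_0+a\eta=0.037$ and $2\beta=0.001\kappa$. Thus \eqref{eq:part} gives
\begin{equation}\label{eq:Theta}
\Theta\le C\,(m')^{2\xi}\,2^{-(1+a)\kappa i}\,d^{\kappa(s+0.038|S|)}\,\Lambda\Phi_J(\bP).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
(m')^{2\xi}\,V(\Psi'_1,\Psi_2,\Psi_3,\Psi_4)\le C\,d^{\kappa(0.01|S|-s)}\,\Theta.
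\end{equation}
Granting this, $V(\Psi'_1,\Psi_2,\Psi_3,\Psi_4)\le C2^{-(1+a)\kappa i}d^{0.048\kappa|S|}\Lambda\Phi_J(\bP)$. Since $\eta=0.05$, the sum over $i$ in \eqref{eq:Xi} then contributes at most $d^{(-0.002\kappa+o(1))|S|}\Lambda\Phi_J(\bP)$. This proves the proposition for large $d$.

It remains to prove \eqref{eq:claim}. Every quadruple $\bP'$ below consists of $(J,J\cup S)$-parts of the $\Psi_j$, so that $F_L(\bP')\le F_J(\bP')\le F_J(\bP)$.

\emph{Step 2: the case $s\le|S|/1000$ or $m'\le1/Q$.} The inequality $V\le\Lambda\Phi_L$ and \eqref{eq:whole} give $V(\Psi'_1,\Psi_2,\Psi_3,\Psi_4)\le Cd^{5\kappa s}\Theta$. This implies \eqref{eq:claim} if $s\le|S|/1000$. It also does if $m'\le1/Q$, because $Q^{-2\xi}=d^{-6\kappa|S|}$.

\emph{Step 3: the remaining case.} Now $s>|S|/1000$ and $\Psi'_1$ is $(\theta_0,Q^3)$-spread on $(J,L)$. For $j=2,3,4$ and $l\in\mathbf Z$, let $\Psi_{j,l}$ be the spectral part of $\Psi_j$ on which $\alpha_{j,L}$ lies in $[1/D_{j,l},2/D_{j,l})$, where $D_{j,l}=2^{-l}r_jd^s$. By \eqref{eq:whole}, its mass is at most
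\[ (2/D_{j,l})^{1/2}\Tr\alpha_{j,L}^{1/2}\le2^{(l+1)/2}. \]
Apply \eqref{eq:part} with $L\setminus J$ in place of $S$. For every contraction $K$ on $H_L$, we get
\begin{gather}
\varphi_L(K\Psi_{j,l})\le X_0^a\,\|K\Psi_{j,l}\|_2^{2\xi}\,\omega_l\,\varphi_J(\Psi_j),\label{eq:omega}\\
\omega_l=\min\big(1,2^{(l+1)/2}\big)^\xi\,(2^{-l}d^s)^{(1+a)\kappa}\,d^{-a(1-\eta)\kappa s}.\notag
\end{gather}
Since $(1+a)\kappa<\xi/2$, we can sum geometric series:
\[ \sum_{l\in\mathbf Z}\omega_l\le Cd^{2\kappa s},\qquad\sum_{2^l\ge d^{0.95s}}\omega_l\le Cd^{(0.05(1+a)-a(1-\eta))\kappa s}=Cd^{-0.355\kappa s}. \]
We expand $V$ over the triples of levels $(l_2,l_3,l_4)$.

Consider first the triples with $2^{l_j}\ge d^{0.95s}$ for all three $j$. By $V\le\Lambda\Phi_L$ and \eqref{eq:omega}, together they contribute at most $Cd^{-1.065\kappa s}\Theta$.

In any other triple, some $k$ satisfies $2^{l_k}<d^{0.95s}$. Split $\Psi_{k,l_k}$ according to whether the eigenvalues of its marginal on $J$ are below or above
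\[ t=d^{0.03s}/D_{k,l_k}<d^{-0.02s}/r_k. \]
The lower part has mass at most $(tr_k)^{1/2}\le d^{-0.01s}$. By \eqref{eq:omega}, it contributes at most $C\omega_{l_2}\omega_{l_3}\omega_{l_4}d^{-0.01\xi s}\Theta$. For the upper part, $k$ is $0.97$-small on $L\setminus J$. Lemma \ref{lem:descent} applies with $A=Q^3$, its hypothesis (iii) being supplied by $V\le\Lambda\Phi_L$ and \eqref{eq:omega}. It bounds the contribution by $C\omega_{l_2}\omega_{l_3}\omega_{l_4}Q^{3\xi}d^{-c_0s}\Theta$.

We have $Q^{3\xi}\le d^{30\varepsilon s}=d^{c_0s/2}$ and $c_0\le0.01\xi$. So these triples together contribute at most $Cd^{(6\kappa-c_0/2)s}\Theta\le Cd^{-\kappa s}\Theta$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{A maximum principle}

Assume that $\Lambda>1$, and fix a set $J$ for which the maximum is attained. By Lemma \ref{lem:basic}(c), $J\ne[n]$. Let $\mathcal D$ be the open set of quadruples of nonzero factors such that $X_J(\Psi_j)<X_0$ for all $j$.

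\emph{Every maximizer lies in $\mathcal D$.} Let $\bP$ be a maximizer with unit masses and, say, $X_J(\Psi_1)\ge X_0$. Consider the sets $S$ that attain $N_J(\Psi_1)$. Let $\Xi$ be the point of least Hilbert--Schmidt norm in the convex hull of the corresponding $\Xi_S$. Since $\langle\Psi_1,\Xi_S\rangle=1$, we have $\langle\Psi_1,\Xi\rangle=1$. By minimality, $\operatorname{Re}\langle\Xi_S,\Xi\rangle\ge\|\Xi\|_2^2>0$ for each such $S$.

Replace $\Psi_1$ with $\Psi_1-\tau\Xi$ for small $\tau>0$. The mass becomes $1-2\tau+O(\tau^2)$. The quantity $N_J$ does not increase, because $\Xi_S$ is a positive multiple of the gradient of $\Tr\alpha_{1,J\cup S}^{1+\kappa}$. In the new marginal on $J$, the term linear in $\tau$ is a negative combination of the positive operators $\Tr_S\alpha_{1,J\cup S}^{1+\kappa}$. The quadratic term is at most a multiple of $\tau^2\alpha_{1,J}$, since each $\Xi_S$ is a multiple of a $(J,J\cup S)$-part. So $R_J$ and $F_J$ grow by a factor at most $1+O(\tau^2)$. By \eqref{eq:phi}, $\Phi_J$ is multiplied by at most $1-0.08\tau+O(\tau^2)$. The triangle inequality gives
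\[ \tau V(\Xi,\Psi_2,\Psi_3,\Psi_4)\ge V(\bP)-V(\Psi_1-\tau\Xi,\Psi_2,\Psi_3,\Psi_4)\ge\big(0.08\tau-O(\tau^2)\big)\Lambda\Phi_J(\bP). \]
This contradicts Proposition \ref{prop:key}.

\emph{Conclusion.} By compactness and homogeneity, there is $\Lambda'<\Lambda$ such that $V<\Lambda'\Phi_J$ at every quadruple of nonzero factors outside $\mathcal D$. Put $\mathcal V=\min(V,\Lambda'\Phi_J)$.

Fix nonzero factors $\bP$, and consider $A\mapsto\mathcal V(\bP^A)$ on the positive definite cone. Near a point where $\bP^A\notin\mathcal D$, it equals $V(\bP^A)$, which is concave. On $\mathcal D$, the function $\Phi_J(\bP^A)$ is a constant times
\[ F_J^\xi\,m_1^{h-\kappa}\,m_3^{h-\kappa}\,R_J(\Psi_1A^{1/2})^\kappa\,R_J(\Psi_3A^{1/2})^\kappa, \]
where $F_J$ and the masses are evaluated at $\bP^A$. This is a geometric mean of concave functions of $A$, with exponents summing to $1$, so it is concave. Thus $\mathcal V(\bP^A)$ is locally concave, and therefore concave. By continuity and homogeneity,
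\[ \mathcal V(\bP)\ge\sum_i\mathcal V(\bP^{A_i}) \]
for every POVM $(A_i)$ of Alice. The same holds for Bob, and the inequality is trivial if a factor vanishes.

Now run any protocol from $\bP$, and refine it so that Alice ends with a rank-one POVM. At each leaf $\ell$, the quadruple $\bP_\ell$ has a first factor of rank at most one. If no factor vanishes, choosing $S=[n]\setminus J$ shows that this first factor has $X_J\ge d^{\kappa(1-\eta)}\ge X_0$. So $\mathcal V(\bP_\ell)=V(\bP_\ell)$ at every leaf. Therefore
\[ \sum_\ell\big|\Tr E_\ell\,(\Psi_3\otimes\Psi_4)^\dagger G_{[n]}(\Psi_1\otimes\Psi_2)\big|\le\sum_\ell V(\bP_\ell)=\sum_\ell\mathcal V(\bP_\ell)\le\mathcal V(\bP). \]
Taking the supremum over protocols gives $V\le\Lambda'\Phi_J$ everywhere. This contradicts the choice of $J$, and so $\Lambda\le1$. \qed

\section{Applications to data hiding and distillation}

A uniform state can be written $\rho=MM^\dagger/\Tr MM^\dagger$, where $M$ is a $d^2\times d^2$ matrix of independent complex Gaussians of variance $d^{-2}$ \cite{ZS}. Its law is unitarily invariant, and $\|\rho\|_\infty\le C/d^2$ with high probability. By Theorem \ref{th:xor}(ii), with high probability
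\begin{equation}\label{eq:delta}
\tn{\rho-\pi}\le\delta:=d^{-c}.
\end{equation}
Expanding the tensor power and using Theorem \ref{th:xor}(i), we also have, for every matrix $\Delta$,
\begin{equation}\label{eq:expand}
\|(\pi+\Delta)^{\otimes n}-\pi^{\otimes n}\|_\LOCC\le(1+\tn{\Delta})^n-1.
\end{equation}

\subsection{Proof of Theorem \ref{th:copies}}

Assume \eqref{eq:delta} for both $\rho$ and $\sigma$. Assume also that $\sigma\ge K^{-1}\Id$, where $K=\exp(\delta^{-1/5})$. The states with this property form a copy of the set of all states scaled by $1-d^2/K$, so it fails with probability at most $d^6/K$. We show that $P_e\ge\frac12\exp(-n\delta^{1/4})$.

If $n\delta\le1/4$, then \eqref{eq:expand} gives $P_e\ge\frac12-n\delta\ge\frac12e^{-4n\delta}$. So assume that $n\delta>1/4$. Let $T$ be the effect of an LOCC test that answers ``$\rho$'', and put
\[ q(z)=\Tr T\big((1-z)\rho+z\sigma\big)^{\otimes n},\qquad z\in\C. \]
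The error probability is $(1-q(0)+q(1))/2$, so we may assume that $q(0)\ge1/2$. It then suffices to prove $q(1)\ge\exp(-n\delta^{1/4})$.

By \eqref{eq:expand}, $|q|\le e^{17n\delta}$ on the disc $|z-1|\le8$. Hence the Taylor polynomial $q_k$ of degree $k$ at $1$ satisfies $|q(z)-q_k(z)|\le e^{17n\delta}(|z-1|/8)^k$ on $[0,1]$. Chebyshev's extremal inequality gives $|q_k(0)|\le(4/\delta)^k\max_{[1-\delta,1]}|q_k|$. Therefore
\[ \tfrac12\le(4/\delta)^k\max_{[1-\delta,1]}q+2e^{17n\delta}2^{-k}. \]
Taking $k=\lceil25n\delta+3\rceil$, we find $z\in[1-\delta,1]$ with $q(z)\ge\exp(-Cn\delta\log(1/\delta))$.

The state $((1-z)\rho+z\sigma)^{\otimes n}$ is a mixture of tensor products of $\rho$'s and $\sigma$'s. The number of $\rho$'s is binomial with mean at most $n\delta$, so it exceeds $n\sqrt\delta$ with probability at most $e^{-n\sqrt\delta}$. Since $\rho\le K\sigma$,
\[ q(z)\le e^{-n\sqrt\delta}+K^{n\sqrt\delta}q(1). \]
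It follows that $q(1)\ge\frac12\exp(-Cn\delta\log(1/\delta)-n\delta^{3/10})\ge\exp(-n\delta^{1/4})$ for large $d$. \qed

\subsection{Proof of Theorem \ref{th:distill}}

\emph{The upper bound.} The inequality $E_D\le K_D$ is standard. Fix an LOCC measurement on $n$ copies, and let $P_\rho$ and $P_\pi$ be the outcome laws on $\rho^{\otimes n}$ and $\pi^{\otimes n}$. Expanding $\rho^{\otimes n}=(\pi+(\rho-\pi))^{\otimes n}$ writes the likelihood ratio $f=dP_\rho/dP_\pi$ as $\sum_{S\subset[n]}f_S$. We have $|f_S|\le(d^2\|\rho-\pi\|_\infty)^{|S|}\le C^{|S|}$. By Theorem \ref{th:xor}(i), $\|f_S\|_{L_1(P_\pi)}\le\delta^{|S|}$. Hence
\begin{equation}\label{eq:L2}
\|f\|_{L_2(P_\pi)}\le\big(1+\sqrt{C\delta}\big)^n.
\end{equation}

We conclude by testing conditional independence, as in \cite{TW}. A key distillation protocol is an LOCC measurement whose outcome consists of two keys $k_A,k_B\in[N]$ and a transcript $t$. Suppose that $P_\rho$ is within total variation distance $1/4$ of a law under which $k_A=k_B$ is uniform and independent of $t$. Let $\mathcal A$ be the event that $k_A=k_B$ and $P_\pi(k_A\mid t)\le2/N$. For each $t$, at most $N/2$ keys violate the last condition, so $P_\rho(\mathcal A)\ge1/4$. Since $\pi$ is a product state, the two keys are independent given $t$ under $P_\pi$, so $P_\pi(\mathcal A)\le2/N$. By Cauchy--Schwarz and \eqref{eq:L2}, $N\le32(1+\sqrt{C\delta})^{2n}$. Thus $K_D(\rho)\le2\sqrt{C\delta}$.

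\emph{The lower bound.} The entanglement cost dominates the regularized relative entropy of entanglement \cite{VP,HHT}, and hence $E^\infty_{\mathrm{Rains}}$. We bound the latter with a tensorizing witness, in the manner of \cite{WD}. Put
\[ W=\min(MM^\dagger,9),\qquad \psi(x)=\min(\max(-x,0),1),\qquad \Theta=-\psi(W^\Gamma)^\Gamma. \]
With high probability $W=MM^\dagger$ and $\Tr W\le2d^2$. Lipschitz functions act as Lipschitz maps on Hermitian matrices for the Hilbert--Schmidt norm. Applying this first to the Hermitian dilation of $M$, we see that $W$ and $\Theta$ are $C$-Lipschitz functions of $M$.

The matrix $\E\Theta$ commutes with all local unitaries, so it is a scalar, and this scalar lies in $[-1,0]$. For a unit vector $v$, Gaussian concentration bounds the probability that $\langle v|\Theta|v\rangle$ deviates from its mean by $u$ by $2\exp(-cd^2u^2)$. A net argument gives $\|\Theta\|_\infty\le C$ with high probability.

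By \cite{Aubrun}, the spectral distribution of $(MM^\dagger)^\Gamma$ converges in probability to the semicircle law on $[-1,3]$. The function $-x\psi(x)$ is nonnegative, Lipschitz, and positive for $x<0$. So
\[ d^{-2}\Tr W\Theta=-d^{-2}\Tr W^\Gamma\psi(W^\Gamma) \]
has expectation at least $c$, and it is concentrated. Hence $\Tr\rho\Theta\ge c$ with high probability.

Let $Y=\Id+t\Theta$ with a small universal $t>0$. Then $Y>0$, $0\le Y^\Gamma\le\Id$, and $\Tr\rho\log Y\ge ct-C^2t^2\ge c'>0$. If $\tau\ge0$ and $\|\tau^\Gamma\|_1\le1$, then $\Tr\tau Y^{\otimes n}\le1$. The Gibbs variational principle and the Golden--Thompson inequality give
\[ D(\rho^{\otimes n}\|\tau)\ge n\Tr\rho\log Y-\log\Tr\tau Y^{\otimes n}\ge c'n. \qquad\qed \]

\section{Further remarks and questions}

\subsection{What is the right exponent?}

The constant $c$ produced by our proof is very small. By \cite[Theorem 2]{AL}, repeating a one-copy measurement $O(d)$ times gives a constant bias, so the exponent in Theorem \ref{th:copies} cannot exceed $1$. We do not know whether collective attacks save a power of $d$.

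\subsection{Separable measurements}

On one copy, \cite{AL} treats LOCC and separable measurements together. Our maximum principle uses the tree structure of a protocol, and we do not know whether Theorem \ref{th:copies} holds for separable measurements. Note that a norm as in Theorem \ref{th:xor}(i) cannot be expected to come from a bound on individual product vectors. Let $\Delta=\rho-\pi$, and let each party test a maximally entangled vector across two copies, as in \cite{HW}. On $\Delta\otimes\bar\Delta$ this outcome has relative weight $d^2\|\Delta\|_2^2$, which is of order $1$. What Theorem \ref{th:det} shows is that LOCC protocols seldom reach such outcomes.

\subsection{Is anything distillable at all?}

Theorem \ref{th:distill} does not decide whether the distillable entanglement of a typical state is zero or merely small. It would also be interesting to know whether its entanglement cost is bounded or grows with $d$.

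\appendix
\section{Classical tools}

\subsection{Operator inequalities}

Lieb's theorem \cite{Lieb} states that, for every matrix $G$, the map $(\sigma,\sigma')\mapsto\Tr\sqrt{\sigma'}\,G\sqrt\sigma\,G^\dagger$ is jointly concave on positive matrices. The map $\sigma\mapsto(\Tr\sqrt\sigma)^2$ is concave as well.

The expression $\|a\|_o=\|\sum_ua_u\otimes\bar a_u\|_\infty^{1/2}$ is a norm on finite families of matrices \cite{Pisier}. It satisfies Haagerup's Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\Big\|\sum_ua_u\otimes b_u\Big\|_\infty\le\|a\|_o\|b\|_o.
\end{equation}
Moreover $\|\bar a\|_o=\|a\|_o$ and $\|(a_u\otimes b_v)_{u,v}\|_o=\|a\|_o\|b\|_o$. For a scalar matrix $Y$, we have $\|(\sum_vY_{uv}a_v)_u\|_o\le\|Y\|_\infty\|a\|_o$.

\subsection{Gaussian chaos and concentration}

Let $q\le4$, and let $A_{i_1\dots i_q}$ be matrices whose sizes and index ranges are at most $d^4$. For $P\subset[q]$, the flattening $A_P$ is the matrix obtained by adjoining $(i_s)_{s\in P}$ to the row index and the other $i_s$ to the column index. For independent standard complex Gaussian arrays $g^{(s)}$, the iterated noncommutative Khintchine inequality \cite{HP,BLNH} reads
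\begin{equation}\label{eq:chaos}
\E\Big\|\sum A_{i_1\dots i_q}\,g^{(1)}_{i_1}\cdots g^{(q)}_{i_q}\Big\|_\infty\le C(\log d)^{q/2}\max_P\|A_P\|_\infty.
\end{equation}
The same bound holds for a Wick-ordered product of entries of a single array $g$ and their conjugates. Indeed, such a product is $q^{q/2}$ times the conditional expectation of the decoupled one, given $g=q^{-1/2}\sum_sg^{(s)}$.

The expectation of a norm of a centred Gaussian vector is at most $C$ times its median \cite[Chapter 3]{LT}. Finally, a $\lambda$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2\exp(-cNt^2/\lambda^2)$ in two settings: independent Gaussians of variance $1/N$ \cite{LT}, and a Haar unitary of size $N$, for the Hilbert--Schmidt distance \cite{MM}.

\end{document}
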